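# A Little Nonlinearity Goes a Little Way: A Barrier for Functional Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional Lagrangian of Berrada et al. (2021) verifies stochastic neural networks with multipliers that may be arbitrary functions of a layer. Linear multipliers give the usual convex relaxation, and unrestricted ones are exact. We ask how much of the difference a small nonlinear term can recover, and show that the answer is limited by the pseudo-dimension $d$ of the multiplier's gradients. For every network in the framework, the gain over the convex relaxation is at most $O(\sqrt d)$ times a Euclidean norm of the effects of individual neurons and noise variables. No convexity, continuity or norm bound is required of the multipliers.

On random ReLU networks of width $n$ and fixed depth, this is an $O(\sqrt{d/n})$ fraction of the relaxation gap. A dropout network shows that the rate is optimal. For multipliers with $m$ exponential terms the fraction falls to $O(m/n)$, which is also optimal. Finally, every certificate produced by the linear-exponential algorithm of Berrada et al. is matched by a linear one.

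## 1 Introduction

Scalable neural network verifiers often decompose a network into layers and couple the layers through linear Lagrange multipliers (Dvijotham et al., 2018). Such methods cannot improve on the single-neuron convex relaxation, a limit known as the convex relaxation barrier (Salman et al., 2019). On Bayesian neural networks (BNNs) and dropout networks they have a further weakness: once the activation bounds are fixed, they see only the mean weights.

Berrada et al. (2021) remove both limits in principle by letting each multiplier be an arbitrary function. Their exact multipliers lead to intractable subproblems, so they propose searching for simple nonlinear families. Their first example, the *linexp* multiplier, adds one exponential to a linear function. Other natural candidates are low-rank quadratics, small auxiliary networks and decision trees.

This paper asks **how nonlinear a multiplier must be before it helps**. A perturbation argument does not settle the question, because a single exponential can be arbitrarily steep and a decision tree is discontinuous. Our contributions are as follows.

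- We prove a barrier for arbitrary multipliers on stochastic networks, in terms of a scale-free quantity that we call slope dimension (Theorem 1). The key step clips the slopes of a multiplier without weakening its certificate or increasing their pseudo-dimension.
- For low-rank multipliers we prove a stronger bound when the network is deterministic or the multipliers are convex. Each unit of rank removes the relaxation error of at most one neuron in each adjacent subproblem (Theorem 2). We also show that the published linexp algorithm gains nothing over optimal linear multipliers (Proposition 1).
- We show that both rates are attained. On random networks, closing a fixed fraction of the gap requires slope dimension proportional to the width (Proposition 4).

## 2 Functional Multipliers

### 2.1 Notation

For $I\in\mathbb R^n_{\ge0}$, let $\|x\|_I=\sum_i I_i|x_i|$, and let $\operatorname{clip}_I(w)$ be the coordinatewise projection of $w$ onto $[-I,I]$. Absolute values, vector inequalities and the product $\odot$ are entrywise. For $a\ge0$, $\operatorname{top}_r(a)$ is the largest sum of at most $r$ entries of $a$.

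We cut the network at its pre-activations, as in the computations of Berrada et al. (2021, Appendix C.4):
$$x_{k+1}=F_k(x_k)=\tilde W_k s_k(x_k)+\tilde b_k,\qquad x_k\in\mathbb R^{n_k},\quad 0\le k<K.$$
Each $s_k$ is elementwise and 1-Lipschitz, and $s_0$ is the identity. The parameters are bounded and independent across layers, with means $W_k,b_k$. We write
$$F_k(x)=W_ks_k(x)+b_k+\sum_j N_{k,j}(x),$$
where the finitely many $N_{k,j}$ are independent centered random functions. A mean-field BNN has one such term per parameter, and a dropout network has one per mask bit.

### 2.2 Problem Formulation

Given a set $\mathcal P_0$ of input distributions and an objective $c$, the task is to bound
$$\mathsf{OPT}=\sup_{p_0\in\mathcal P_0}\mathbb E\,c(x_K)$$
from above. We are given boxes $\mathcal X_k=[l_k,u_k]$ that contain $x_k$ almost surely for every $p_0\in\mathcal P_0$. Multipliers are locally bounded Borel functions $\lambda_k:\mathbb R^{n_k}\to\mathbb R$, for $1\le k\le K$. The functional dual is $g(\lambda)=\sum_{k=0}^K g_k$, where
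$$
\begin{aligned}
g_0&=\sup_{p_0\in\mathcal P_0}\mathbb E\,\lambda_1(F_0(x_0)),\\
g_k&=\sup_{x\in\mathcal X_k}\big[\mathbb E\,\lambda_{k+1}(F_k(x))-\lambda_k(x)\big]\qquad(1\le k<K),\\
g_K&=\sup_{x\in\mathcal X_K}\big[c(x)-\lambda_K(x)\big].
\end{aligned}
$$
Berrada et al. show that $g(\lambda)\ge\mathsf{OPT}$, with equality for $\lambda_k(x)=\mathbb E[c(x_K)\mid x_k=x]$.

Our reference point is the single-neuron relaxation of the mean network. Let $T_{k,i}$ be the convex hull of the graph of $s_k$ on $[l_{k,i},u_{k,i}]$, and let $M$ be the set of means of distributions in $\mathcal P_0$. A *relaxed trajectory* satisfies
$$\bar x_0=\bar z_0\in M,\qquad \bar x_{k+1}=W_k\bar z_k+b_k\in\mathcal X_{k+1}\quad(0\le k<K),$$
and $(\bar x_{k,i},\bar z_{k,i})\in T_{k,i}$ for every hidden neuron. Let $\mathsf{REL}$ be the supremum of $c(\bar x_K)$ over relaxed trajectories.

The *pseudo-dimension* of a set $G\subseteq\mathbb R^n$ is the largest size of a coordinate set $J$ for which some thresholds $t\in\mathbb R^J$ make $(\mathbf 1[w_i>t_i])_{i\in J}$ take all $2^{|J|}$ values as $w$ ranges over $G$.

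**Definition 1 (Slope dimension).** A *piece* on a box $\mathcal X$ is a function that equals some $f\in C^1(\mathbb R^n)$ on a nonempty slice $\{x\in\mathcal X:Ax=a\}$ and equals $+\infty$ elsewhere. We allow $A=0$. Its *slopes* are the vectors $\nabla f(x)+A^\top\nu$, with $x\in\mathcal X$ and $\nu$ arbitrary. A multiplier has *slope dimension at most $d$* if, on its box, it is the pointwise infimum of a family of pieces whose slopes together have pseudo-dimension at most $d$.

### 2.3 Examples of Multipliers

**Smooth multipliers.** A $C^1$ multiplier is a single piece, so its slope dimension is at most the pseudo-dimension of its set of gradients. Affine multipliers have slope dimension zero.

**Low-rank multipliers.** We say that $\lambda$ has *rank at most $m$* if
$$\lambda(x)=\theta^\top x+h(Ax),$$
where $A$ has $m$ rows and $h$ is arbitrary. Such a function is affine on each slice $Ax=a$. The slopes of these pieces lie in an affine space of dimension at most $m$, which has pseudo-dimension at most $m$ (Anthony and Bartlett, 1999, Chapter 11). Hence slope dimension is at most rank, and in particular at most $n$.

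This class includes linear functions plus $m$ exponentials, and quadratics whose Hessian has rank $m$. It also includes auxiliary networks of any depth whose first layer has $m$ units.

**Minima and decision trees.** Consider a minimum of $N$ multipliers of rank at most $m$. Its slopes lie in $N$ affine spaces. By Sauer's lemma, shattering $d$ coordinates requires $2^d\le N\sum_{i\le m}\binom di$, so $d=O(m+\log N)$.

Similarly, a binary decision tree of depth $D$, with affine tests and affine leaves, has slope dimension $O(D)$. Indeed, each of its at most $2^D$ leaf regions is a union of slices for the tests on its path.

## 3 The Barrier

### 3.1 General Multipliers

**Assumptions.** We use the following conditions.

(A1) The set $M$ is compact and convex, and $\delta_x\in\mathcal P_0$ for every $x\in M$.

(A2) For every $k<K$ and $x\in\mathcal X_k$, we have $F_k(x)\in\mathcal X_{k+1}$ almost surely.

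(A3) There is $I_K\ge0$ with $|c(x)-c(y)|\le\|x-y\|_{I_K}$ on $\mathcal X_K$.

Conditions (A1) and (A3) are in force throughout. They hold for the norm-bounded inputs, sub-Gaussian noise classes and softmax objectives of Berrada et al. Condition (A2) is their assumption of the same name, and we state when it is needed.

With affine multipliers, $g$ is the ordinary Lagrangian dual of the problem defining $\mathsf{REL}$. By the minimax theorem, its infimum equals $\mathsf{REL}$ whenever $c$ is concave, and in particular when $c$ is affine. Section 3.3 discusses other objectives.

**Main Result.** Define the *influences* and *noise levels* by
$$I_k=(\mathbb E|\tilde W_k|)^\top I_{k+1},\qquad v_k^2=\sup_{x\in\mathcal X_k}\sum_j\mathbb E\|N_{k,j}(x)\|_{I_{k+1}}^2 .$$
Neither depends on the multipliers.

**Theorem 1.** *Assume (A2). If every $\lambda_k$ has slope dimension at most $d$, then*
$$g(\lambda)\ \ge\ \mathsf{REL}-C\sqrt d\left(\sum_{k=1}^{K-1}\big\|I_k\odot(u_k-l_k)\big\|_2+\sum_{k=0}^{K-1}v_k\right),$$
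*where $C$ is an absolute constant.*

*Proof sketch.* The full proof is in Appendix A. We replace each multiplier by its largest minorant that is 1-Lipschitz for $\|\cdot\|_{I_k}$. This cannot increase $g$, and its effect on slopes is coordinatewise clipping. We then round a relaxed trajectory independently at each neuron. The dual telescopes up to centered random errors, tested against the clipped slopes. These slopes are bounded and have pseudo-dimension at most $d$, so an empirical process bound controls the errors. ∎

The number $I_{k,i}(u_{k,i}-l_{k,i})$ bounds the effect of one neuron on the objective. Relaxation errors can accumulate like the *sum* of these numbers, whereas the theorem involves only their *Euclidean norm*. For $n$ neurons of comparable effect, the two differ by a factor of order $\sqrt n$.

**Example.** The dependence on $d$ is optimal. Fix the input to be the all-ones vector in $\mathbb R^n$. Apply dropout at rate $1/2$, followed by the elementwise map $t\mapsto2t-1$, so that $x_1$ is uniform on $\{-1,1\}^n$. Let
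$$x_2=-\frac1n\sum_i\operatorname{ReLU}(x_{1,i}),\qquad c(y)=y,$$
with $\mathcal X_1=[-1,1]^n$ and $\mathcal X_2=[-1,0]$. Then $\mathsf{OPT}=-1/2$ and $\mathsf{REL}=0$. Theorem 1 gives $g(\lambda)\ge-3C\sqrt{d/n}$.

Conversely, for $1\le d\le n$ choose disjoint coordinate blocks $J_1,\dots,J_d$ of size $q=\lfloor n/d\rfloor$. Take $\lambda_2=c$ and
$$\lambda_1(x)=-\frac1n\sum_{j=1}^d\operatorname{ReLU}\Big(\sum_{i\in J_j}x_i\Big).$$
This multiplier has rank at most $d$, and subadditivity of ReLU gives $g_1\le0$. A sum $Z$ of $q$ independent signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{q/3}$. Since $q\ge n/(2d)$,
$$g(\lambda)\le-\frac d{2n}\sqrt{q/3}\le-\frac15\sqrt{d/n}.$$
The best multipliers of slope dimension at most $d$ therefore close a $\Theta(\sqrt{d/n})$ fraction of this gap, for every $1\le d\le n$.

### 3.2 Low-Rank Multipliers

The example uses both a random layer and a nonconvex multiplier. If either is absent, low-rank multipliers gain less. The next result does not need (A2), so it also applies to tighter activation bounds.

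Let $\Delta_{k,i}=\max\{|z-s_k(x)|:(x,z)\in T_{k,i}\}$ be the relaxation error of one neuron. Given ranks $m_1,\dots,m_K$, put $r_k=m_k+m_{k+1}$ and define margins by
$$e_1=0,\qquad e_{k+1,j}=(|W_k|e_k)_j+\operatorname{top}_{r_k}\big((|W_{k,ji}|\Delta_{k,i})_i\big).$$

**Theorem 2.** *Let each $\lambda_k$ have rank at most $m_k$. Suppose that the layers are deterministic, or that all the multipliers are convex. For every relaxed trajectory with $[\bar x_k-e_k,\bar x_k+e_k]\subseteq\mathcal X_k$ for $1\le k\le K$,*
$$g(\lambda)\ \ge\ c(\bar x_K)-\sum_{k=1}^{K-1}\operatorname{top}_{r_k}(I_k\odot\Delta_k).$$

The proof is in Appendix B. For ReLU networks with polyhedral $M$ and affine $c$, maximizing the right-hand side is a linear program. If its value is positive, no multipliers covered by the theorem can certify $\mathsf{OPT}\le0$. One can therefore rule out a whole family before optimizing over it.

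### 3.3 Bounds for Specific Instantiations

**Linexp Multipliers.** For a deterministic network, Berrada et al. use
$$\lambda_1(x)=\alpha^\top x+\exp(\gamma^\top x+\kappa),\qquad\lambda_2(x)=\beta^\top x,$$
and linear multipliers thereafter. Their Appendix C.3 bounds $g_1$ by minimizing, over $\eta$ and $\zeta\ge0$,
$$
\begin{aligned}
U(\eta,\zeta)={}&\zeta(\log\zeta-1-\kappa)+\beta^\top b_1+\max_{z\in s_1(\mathcal X_1)}(\eta+W_1^\top\beta)^\top z\\
&+\max_{x\in\mathcal X_1}\big[-(\alpha+\zeta\gamma)^\top x-\eta^\top s_1(x)\big].
\end{aligned}
$$
Here $0\log0=0$, and we have retained the bias term that appears in their derivation.

**Proposition 1.** *Let $U_0$ be any valid upper bound on $g_0$ for the linexp multiplier. For all $\eta$ and $\zeta\ge0$, replacing $\lambda_1$ by the affine function*
$$\ell(x)=\alpha^\top x+\zeta(\gamma^\top x+\kappa+1-\log\zeta)$$
*gives $g_0+g_1\le U_0+U(\eta,\zeta)$ and leaves the other terms of the dual unchanged.*

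*Proof.* Since $e^t\ge\zeta(t+1-\log\zeta)$, we have $\ell\le\lambda_1$. The new $g_0$ is therefore at most $U_0$. Choosing $z=s_1(x)$ in the definition of $U$ gives $U(\eta,\zeta)\ge\lambda_2(F_1(x))-\ell(x)$ for every $x\in\mathcal X_1$. The new $g_1$ is therefore at most $U(\eta,\zeta)$. ∎

Berrada et al. report a guaranteed AUC of 23.2% with linexp multipliers and 5.6% with linear ones. If both are computed soundly, as described and from the same boxes, the difference cannot come from the expressiveness of the exponential term. Incomplete optimization of the linear baseline is one possible cause. Their printed bound on $g_0$ also omits the term $\gamma^\top W_0\mu$ from the exponent, where $\mu$ is the nominal input. We have not run their code and do not identify the cause.

**Softmax Objectives.** For nonconcave $c$, affine multipliers also relax the objective and may give a bound above $\mathsf{REL}$. On deterministic networks this additional loss can be removed with a rank that does not depend on the hidden widths. Thus $\mathsf{REL}$ remains the appropriate reference value.

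**Proposition 2.** *Assume (A2), deterministic layers and $\mathcal P_0=\{\delta_x:x\in M\}$. Let $D>0$ bound the $\|\cdot\|_{I_K}$-diameter of $\mathcal X_K$. For every $\varepsilon>0$ there are multipliers of rank at most $\lceil D/\varepsilon\rceil^{n_K}$ with $g(\lambda)\le\mathsf{REL}+2\varepsilon$.*

The proof is in Appendix C.1.

## 4 Related Work

**Barriers in Verification.** Salman et al. (2019) establish the single-neuron barrier, which covers linear Lagrangian methods. For deterministic networks and affine objectives, that case is recovered by taking $d=0$ in Theorem 1. Tjandraatmadja et al. (2020) bypass the barrier by relaxing a neuron jointly with its inputs. Mao et al. (2026) construct networks on which even multi-neuron and cross-layer convex relaxations have arbitrarily large error. These barriers concern convex relaxations, and they do not cover general functional multipliers, which can be exact. To our knowledge, Theorem 1 is the first barrier for nonconvex multipliers that holds network by network.

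Tractable methods can lie outside our low-dimensional classes. The semidefinite relaxation of Raghunathan et al. (2018) corresponds to quadratic multipliers of unrestricted rank (Berrada et al., 2021). SDP-CROWN (Chiu et al., 2025) obtains large gains under $\ell_2$ perturbations from one extra parameter per layer, which multiplies a full-rank quadratic. Adams et al. (2023) bound the value functions of Gaussian BNNs by piecewise affine functions, without assuming bounded support.

**Duality Gaps and Gradient Complexity.** The one-layer step of Theorem 2 is a Shapley–Folkman argument in the manner of Aubin and Ekeland (1976). Udell and Boyd (2016) bound the duality gap of a separable problem by a sum of its largest nonconvexities. We apply this idea to the linear forms visible to adjacent multipliers and chain it through the network.

The principle that functions with few effective gradients behave like linear ones under product measures is central to nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018). Those estimates depend on the size of the gradients, which a verifier is free to make arbitrarily large. Our clipping argument removes that dependence. The Lipschitz envelope, randomized rounding and chaining that we use are standard.

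## 5 Case Studies

### 5.1 Distributionally Robust Verification

**Verification Task.** Let the input coordinates be i.i.d. with any law supported on $[-1,1]$ that satisfies $\mathbb Ee^{tx_{0,i}}\le e^{\sigma^2t^2/2}$ for all $t$, where $\sigma>0$. Fix $W_0\in\{\pm1/n_0\}^{n\times n_0}$ and set
$$x_1=W_0x_0,\qquad x_2=\frac1n\sum_i\operatorname{ReLU}(x_{1,i}),\qquad c(y)=y.$$
Use $\mathcal X_1=[-1,1]^n$ and $\mathcal X_2=[0,1]$. Here $M=\{0\}$ and $\mathsf{REL}=1/2$.

**Results.** For large $n_0$, the value of each additional exponential can be determined almost exactly.

**Proposition 3.** *For $0\le m\le n$, let $D_m$ be the infimum of $g$ over multipliers with $\lambda_1$ of rank at most $m$. Then*
$$\frac12\Big(1-\frac mn\Big)\ \le\ D_m\ \le\ \frac12\Big(1-\frac mn\Big)+\frac mn\cdot\frac{\sigma}{\sqrt{e\,n_0}}.$$
*The upper bound is certified in closed form by an affine function plus $m$ exponentials.*

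*Proof.* Replacing $\lambda_2$ by $c$ cannot increase $g$, because $c\le\lambda_2+g_2$ on $\mathcal X_2$ and (A2) holds. Apply Theorem 2 with $m_2=0$ to the trajectory $\bar x_1=0$, $\bar z_1=\frac12\mathbf 1$, $\bar x_2=\frac12$. The margin condition holds since $e_2=m/(2n)\le1/2$. This proves the lower bound.

For the upper bound, put $\tau=\sigma/\sqrt{n_0}$, take $\lambda_2=c$, and let
$$\lambda_1(x)=\frac1n\sum_{i\le m}\tau e^{x_i/\tau-1}+\frac1n\sum_{i>m}\frac{x_i+1}2.$$
Each summand dominates $\operatorname{ReLU}(x_i)$ on $[-1,1]$, so $g_1\le0$. Moreover $\mathbb Ex_{1,i}=0$ and $\mathbb Ee^{x_{1,i}/\tau}\le e^{1/2}$, which gives the stated bound on $g_0$. ∎

Letting $n_0\to\infty$ shows that the constant $1$ in front of the error term of Theorem 2 cannot be reduced. Exponential multipliers can exploit sub-Gaussian noise, but here they need one term for each neuron whose error they remove.

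### 5.2 Random Deep Networks

**Verification Task.** Fix $K\ge2$ and consider a deterministic ReLU network with $n_0=\dots=n_{K-1}=n$, $n_K=1$ and zero biases. Draw its weights once, independently and uniformly from $\{\pm n^{-1/2}\}$. We maximize the output over $[-1,1]^n$, so $c(y)=y$ and $I_K=1$.

Call the boxes *admissible* if they lie inside the interval-propagation boxes and each $\mathcal X_{k+1}$ contains every $W_k\bar z_k$ allowed by the relaxation of the preceding layers. This includes interval propagation and the tightest boxes obtainable from the single-neuron relaxation.

**Results.** Let $\Gamma(\lambda)=(\mathsf{REL}-g(\lambda))/(\mathsf{REL}-\mathsf{OPT})$ be the fraction of the gap that $\lambda$ closes.

**Proposition 4.** *There is a constant $C_K$ such that, with probability tending to one as $n\to\infty$, the following hold simultaneously for all multipliers.*

1. *With interval-propagation boxes, slope dimension at most $d$ implies $\Gamma(\lambda)\le C_K\sqrt{d/n}$.*
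2. *With any admissible boxes, rank at most $m$ implies $\Gamma(\lambda)\le C_K\,m/n$.*

The proof is in Appendix C.2. The multipliers may be chosen after seeing the weights. Closing a fixed fraction of the gap thus requires, at some layer, $\Omega(n)$ exponentials, a Hessian of rank $\Omega(n)$, or an auxiliary first layer of width $\Omega(n)$, depending on the family used. With interval boxes, a decision tree needs depth $\Omega(n)$, and a minimum of bounded-rank functions needs $2^{\Omega(n)}$ terms. Rank $n$ always suffices for exactness.

## 6 Conclusion

When relaxation error is spread over many neurons, a useful functional multiplier must have slopes that shatter a comparable number of coordinates. Making a few nonlinear terms steeper or more elaborate does not compensate. The search for tractable multipliers should therefore favor structured families of high rank, such as the separable exponentials of Proposition 3.

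**Limitations.** Theorem 1 relies on (A2). For tighter boxes we have only Theorem 2, with its margin condition. The influences use absolute weights, so the estimates can deteriorate exponentially with depth. They are also uninformative when a few neurons dominate. We have not measured them on trained networks.

**Broader Impact and Risks.** Our results limit what certain certificates can prove. Failure to obtain such a certificate does not show that a network is unsafe.

## Appendix

## A Proof of the General Barrier

Let $\lambda$ be a multiplier on a box $\mathcal X$, represented as in Definition 1 with set of slopes $G$. For $I\ge0$ and $p\in\mathcal X$, define
$$\hat\lambda(p)=\inf_{y\in\mathcal X}\big[\lambda(y)+\|y-p\|_I\big],\qquad S(x)=\sup_{w\in G}\langle\operatorname{clip}_I(w),x\rangle .$$
The envelope $\hat\lambda$ is Lipschitz and satisfies $\hat\lambda\le\lambda$. The function $S$ is positively homogeneous and subadditive.

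### A.1 Envelopes Clip Slopes

**Lemma 1.** *For all $p,q\in\mathcal X$, we have $\hat\lambda(q)-\hat\lambda(p)\le S(q-p)$.*

*Proof.* We first treat a linear function of one variable. For $p\in[l,u]$,
$$\min_{t\in[l,u]}\big[wt+I|t-p|\big]=
\begin{cases}
wp,&|w|\le I,\\
Ip+(w-I)l,&w>I,\\
-Ip+(w+I)u,&w<-I.
\end{cases}$$
The minimum is thus affine in $p$, with slope $\operatorname{clip}_I(w)$. The set of minimizers is one of $\{p\}$, $\{l\}$, $\{u\}$, $[l,p]$, $[p,u]$ and $[l,u]$, and which case occurs depends only on $(w,I)$. Consequently, each minimizer at $p$ is within $|p'-p|$ of a minimizer at $p'$. Both facts hold coordinatewise on a box.

Next let $f\in C^1$ satisfy $\nabla f(\mathcal X)\subseteq G$. Let $y$ attain $\hat f(p)$ and put $w=\nabla f(y)$. By first-order optimality and convexity of $\|\cdot\|_I$, the point $y$ also minimizes $w^\top t+\|t-p\|_I$ over $t\in\mathcal X$. For $p'\in\mathcal X$, choose a minimizer $y'$ of $w^\top t+\|t-p'\|_I$ with $|y'-y|\le|p'-p|$. Then
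$$
\begin{aligned}
\hat f(p')-\hat f(p)&\le f(y')-f(y)+\|y'-p'\|_I-\|y-p\|_I\\
&=\langle\operatorname{clip}_I(w),p'-p\rangle+o(\|p'-p\|_2).
\end{aligned}
$$
This estimate holds at every point of the box. The Lipschitz function $t\mapsto\hat f(p+t(q-p))$ therefore has derivative at most $S(q-p)$ almost everywhere on $[0,1]$. Integration proves the claim for $f$.

For a piece given by $(f,A,a)$, apply this result to $f(x)+L\|Ax-a\|_2^2$, whose gradients are slopes of the piece. By compactness of $\mathcal X$, its envelope converges pointwise to the envelope of the piece as $L\to\infty$. The claim therefore holds for every piece. Finally, $\hat\lambda$ is the infimum of the envelopes of its pieces, and taking an infimum preserves the inequality. ∎

### A.2 Clipped Slopes Correlate Weakly with Noise

We use two published bounds.

- **Haussler (1995).** A class of $[0,1]$-valued functions of pseudo-dimension $d$ has an $\varepsilon$-cover of size at most $e(d+1)(2e/\varepsilon)^d$ in $L^1(\pi)$, for every probability measure $\pi$ and $0<\varepsilon\le1$.
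- **Dudley's inequality** (Vershynin, 2018, Section 8.1). For a bounded set $V\subset\mathbb R^N$ and independent uniform signs $\epsilon_j$,
$$\mathbb E\sup_{v\in V}\sum_j\epsilon_jv_j\le C\int_0^\infty\sqrt{\log\mathcal N(V,\varepsilon)}\,d\varepsilon,$$
where $\mathcal N$ denotes the Euclidean covering number and $C$ is an absolute constant.

**Lemma 2.** *If $G$ has pseudo-dimension at most $d$ and $Z_1,\dots,Z_N$ are independent, bounded, centered random vectors, then for an absolute constant $C_0$,*
$$\mathbb E\,S\Big(\sum_jZ_j\Big)\le C_0\sqrt d\,\Big(\sum_j\mathbb E\|Z_j\|_I^2\Big)^{1/2}.$$

*Proof.* If $d=0$, then $G$ is a singleton and the left side is zero. Suppose $d\ge1$, and discard coordinates with $I_i=0$.

Write $\operatorname{clip}_I(w)=I\odot f_w$, where $f_w\in[-1,1]^n$. A threshold $t$ that splits the values $f_{w,i}$ lies in $[-1,1)$. For such $t$, we have $f_{w,i}>t$ exactly when $w_i>I_it$. Hence $\mathcal F=\{f_w:w\in G\}$ has pseudo-dimension at most $d$.

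By symmetrization, the left side of the lemma is at most
$$2\,\mathbb E\sup_{f\in\mathcal F}\sum_j\epsilon_j\langle I\odot f,Z_j\rangle.$$
Condition on the $Z_j$ and put $\tau^2=\sum_j\|Z_j\|_I^2$. We may assume $\tau>0$. The numbers
$$\pi_i=\tau^{-2}I_i\sum_j\|Z_j\|_I\,|Z_{j,i}|$$
form a probability measure on the coordinates. By Cauchy–Schwarz,
$$\sum_j\langle I\odot(f-f'),Z_j\rangle^2\le\sum_j\|Z_j\|_I\sum_iI_i|Z_{j,i}|(f_i-f_i')^2=\tau^2\|f-f'\|_{L^2(\pi)}^2 .$$
Also $\|f-f'\|_{L^2(\pi)}^2\le2\|f-f'\|_{L^1(\pi)}$. Haussler's bound therefore gives an $\varepsilon$-cover of $\mathcal F$ in $L^2(\pi)$ of size at most $e(d+1)(8e/\varepsilon^2)^d$, for $0<\varepsilon\le2$. By Dudley's inequality, the conditional expectation is at most an absolute constant times $\tau\sqrt d$. The lemma follows from $\mathbb E\tau\le(\mathbb E\tau^2)^{1/2}$. ∎

### A.3 Proof of Theorem 1

Define $\hat\lambda_k$ and $S_k$ using the box $\mathcal X_k$ and the weights $I_k$.

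**The envelopes give a bound at least as good.** Let $1\le k<K$ and $p,y\in\mathcal X_k$. The definition of $I_k$ gives
$$\mathbb E\|F_k(p)-F_k(y)\|_{I_{k+1}}\le\|p-y\|_{I_k},$$
where both evaluations use the same random parameters. By (A2), both outputs lie in $\mathcal X_{k+1}$. Hence
$$\mathbb E\,\hat\lambda_{k+1}(F_k(p))\le\mathbb E\,\lambda_{k+1}(F_k(y))+\|p-y\|_{I_k}\le g_k+\lambda_k(y)+\|p-y\|_{I_k}.$$
Taking the infimum over $y$ yields
$$g_k\ge\mathbb E\,\hat\lambda_{k+1}(F_k(p))-\hat\lambda_k(p).\tag{1}$$
Similarly, (A3) gives $c(p)\le g_K+\lambda_K(y)+\|p-y\|_{I_K}$ for $p,y\in\mathcal X_K$. Together with (A1) and $\hat\lambda_1\le\lambda_1$, this shows that
$$g_K\ge c(p)-\hat\lambda_K(p)\quad(p\in\mathcal X_K),\qquad g_0\ge\mathbb E\,\hat\lambda_1(F_0(p))\quad(p\in M).\tag{2}$$

**Rounding a trajectory.** Fix a relaxed trajectory. For $1\le k<K$, the definition of $T_{k,i}$ provides a random vector $\xi_k\in\mathcal X_k$ with independent coordinates such that
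$$\mathbb E\xi_k=\bar x_k,\qquad\mathbb Es_k(\xi_k)=\bar z_k.$$
Choose these vectors independently of the network parameters. Put $\xi_0=\bar x_0$, $\xi_K=\bar x_K$ and $Y_{k+1}=F_k(\xi_k)$. Evaluate (1) and (2) at the $\xi_k$, take expectations and add. By Lemma 1,
$$g(\lambda)\ge c(\bar x_K)+\sum_{k=1}^K\mathbb E\big[\hat\lambda_k(Y_k)-\hat\lambda_k(\xi_k)\big]\ge c(\bar x_K)-\sum_{k=1}^K\mathbb E\,S_k(\xi_k-Y_k).\tag{3}$$

**Bounding the errors.** Let $a_k=\|I_k\odot(u_k-l_k)\|_2$ for $1\le k<K$, and let $a_0=a_K=0$. We have
$$\xi_k-Y_k=(\xi_k-\bar x_k)-W_{k-1}\big(s_{k-1}(\xi_{k-1})-\bar z_{k-1}\big)-\sum_jN_{k-1,j}(\xi_{k-1}).$$
We use subadditivity of $S_k$ and apply Lemma 2 to each of the three terms.

- The first term has independent centered coordinates and vanishes for $k=K$. It contributes at most $C_0\sqrt d\,a_k$.
- The second term vanishes for $k=1$. Otherwise it is a sum of independent centered multiples of the columns of $W_{k-1}$. Column $i$ has $\|\cdot\|_{I_k}$-norm at most $I_{k-1,i}$, and its coefficient has absolute value at most $u_{k-1,i}-l_{k-1,i}$. The term contributes at most $C_0\sqrt d\,a_{k-1}$.
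- Conditionally on $\xi_{k-1}$, the third term is a sum of independent centered vectors. It contributes at most $C_0\sqrt d\,v_{k-1}$.

Substituting into (3) and taking the supremum over trajectories proves the theorem with $C=2C_0$. ∎

## B Proof of the Low-Rank Barrier

Write $\lambda_k(x)=\theta_k^\top x+h_k(A_kx)$. Under either hypothesis of Theorem 2,
$$\mathbb E\,\lambda_{k+1}(F_k(x))\ge\lambda_{k+1}(W_ks_k(x)+b_k),\tag{4}$$
by Jensen's inequality in the convex case.

We need one property of the hulls. If $(x,z)\in T_{k,i}$ and $x'\in[l_{k,i},u_{k,i}]$, then there is $(x',z')\in T_{k,i}$ with $|z'-z|\le|x'-x|$. To see this, write $(x,z)=\mathbb E(\xi,s_k(\xi))$ and suppose that $x'>x$. Choose $t\in[0,1]$ so that $\xi'=\xi+t(u_{k,i}-\xi)$ has mean $x'$. Then $\mathbb E|\xi'-\xi|=x'-x$, so $z'=\mathbb Es_k(\xi')$ works. The case $x'<x$ is symmetric.

We construct points $y_k$ with $|y_k-\bar x_k|\le e_k$. The margin condition then ensures $y_k\in\mathcal X_k$. Start with $y_1=\bar x_1$, so that $g_0\ge\lambda_1(y_1)$ by (A1) and (4).

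Given $y_k$ with $k<K$, choose $z^0$ such that $(y_{k,i},z_i^0)\in T_{k,i}$ for all $i$ and $|z^0-\bar z_k|\le|y_k-\bar x_k|$. Express each $(y_{k,i},z_i^0)$ as a convex combination of finitely many points of the activation graph. Keep these points fixed, treat their weights as variables, and denote the resulting combinations by $(x_i,z_i)$. Consider the linear program
$$\max\ \theta_{k+1}^\top W_kz-\theta_k^\top x\quad\text{subject to}\quad A_kx=A_ky_k,\qquad A_{k+1}W_kz=A_{k+1}W_kz^0 .$$
It is feasible and bounded. Including the normalization of each neuron's weights, it has $n_k+r_k$ equality constraints. Some optimal solution $(x,z)$ therefore has at most $n_k+r_k$ positive weights. Every neuron has at least one positive weight, so at most $r_k$ neurons have more than one. Hence $\delta=z-s_k(x)$ has at most $r_k$ nonzero entries, and $|\delta|\le\Delta_k$.

Set
$$y_{k+1}=W_k(z^0-\delta)+b_k .$$
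Then $W_ks_k(x)+b_k=y_{k+1}+W_k(z-z^0)$. The equality constraints make the nonlinear parts of the multipliers cancel in the following difference:
$$
\begin{aligned}
&\big[\lambda_{k+1}(W_ks_k(x)+b_k)-\lambda_k(x)\big]-\big[\lambda_{k+1}(y_{k+1})-\lambda_k(y_k)\big]\\
&\qquad=\theta_{k+1}^\top W_k(z-z^0)-\theta_k^\top(x-y_k)\ \ge\ 0 .
\end{aligned}
$$
The inequality holds because $(y_k,z^0)$ is feasible. Since $x\in\mathcal X_k$, (4) gives
$$g_k\ge\lambda_{k+1}(y_{k+1})-\lambda_k(y_k).$$

Moreover, $|y_{k+1}-\bar x_{k+1}|\le|W_k|\,(|y_k-\bar x_k|+|\delta|)$. The right side is at most $e_{k+1}$, which continues the induction. The same inequality and $|W_k|^\top I_{k+1}\le I_k$ give
$$\|y_{k+1}-\bar x_{k+1}\|_{I_{k+1}}\le\|y_k-\bar x_k\|_{I_k}+\operatorname{top}_{r_k}(I_k\odot\Delta_k).\tag{5}$$
Finally, $g_K\ge c(y_K)-\lambda_K(y_K)$. Adding the bounds on $g_0,\dots,g_K$ yields $g(\lambda)\ge c(y_K)$. Theorem 2 follows from (5) and (A3). ∎

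## C Additional Proofs

### C.1 Proof of Proposition 2

Let $P\subseteq\mathcal X_K$ be the compact convex set of endpoints of relaxed trajectories, and put $c_a(y)=\min_{p\in P}a^\top(y-p)$. By (A3) and the minimax theorem, for $y\in\mathcal X_K$,
$$c(y)\le\mathsf{REL}+\min_{p\in P}\|y-p\|_{I_K}=\mathsf{REL}+\max_{|a|\le I_K}c_a(y).$$
Choose a grid $\mathcal A$ of at most $\lceil D/\varepsilon\rceil^{n_K}$ points such that every $a\in[-I_K,I_K]$ has some $a'\in\mathcal A$ with $|a-a'|\le(\varepsilon/D)I_K$. Restricting the maximum to $\mathcal A$ loses at most $\varepsilon$.

Each $c_a$ is an affine objective with relaxed value zero, so it has affine multipliers $\ell_k^a$ with dual value at most $\varepsilon$. After adding constants to them, we may assume
$$c_a\le\ell_K^a\ \text{on }\mathcal X_K,\qquad\ell_{k+1}^a\circ F_k\le\ell_k^a\ \text{on }\mathcal X_k\ (1\le k<K),\qquad\ell_1^a\circ F_0\le\varepsilon\ \text{on }M.$$
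Take $\lambda_k=\mathsf{REL}+\varepsilon+\max_{a\in\mathcal A}\ell_k^a$. These multipliers have rank at most $|\mathcal A|$. They satisfy $g_k\le0$ for $k\ge1$ and $g_0\le\mathsf{REL}+2\varepsilon$. ∎

### C.2 Proof of Proposition 4

With probability tending to one, every row of every weight matrix has at least $n/3$ entries of each sign, by Hoeffding's inequality. Also with probability tending to one, all the spectral norms are bounded by an absolute constant (Vershynin, 2018, Section 4.4). We work on both events. In particular, $\mathsf{OPT}=O_K(\sqrt n)$.

**The gap.** Interval propagation gives $\mathcal X_k\subseteq[-n^{k/2},n^{k/2}]^{n_k}$. We claim that admissible boxes contain $[-\rho_k,\rho_k]^{n_k}$, where $\rho_k=6^{1-k}n^{k/2}$. For $k=1$, each pre-activation ranges over $[-\sqrt n,\sqrt n]$, so the claim holds.

Suppose it holds at layer $k$. Starting from the zero input, the relaxation allows $\bar x_k=0$ together with any $\bar z_k\in[0,\rho_k/2]^n$. Selecting the positive or the negative entries of a row of $W_k$ reaches both signs with magnitude at least
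$$\frac n3\cdot n^{-1/2}\cdot\frac{\rho_k}2=\rho_{k+1}.$$
This proves the claim and also gives $\mathsf{REL}\ge\rho_K$. Since $K\ge2$, for large $n$ we obtain
$$\mathsf{REL}-\mathsf{OPT}\ge6^{-K}n^{K/2}.\tag{6}$$

**Slope dimension.** For $1\le k<K$, every entry of $I_k$ equals $n^{(K-k)/2-1}$. Hence $\|I_k\odot(u_k-l_k)\|_2\le2n^{(K-1)/2}$. All $v_k$ vanish, and interval-propagation boxes satisfy (A2). Theorem 1 and (6) prove the first assertion.

**Rank.** We have $r_k\le2m$ and $\Delta_{k,i}\le n^{k/2}$, so induction gives $e_{k,i}\le2(k-1)m\,n^{k/2-1}$. Put $t=2K6^Km/n$. If $t>1$, the assertion follows from $\Gamma(\lambda)\le1$.

Otherwise, multiply an optimal relaxed trajectory by $1-t$. The result is a relaxed trajectory, because the trajectories form a convex set containing zero. It has margin at least $t\rho_k\ge e_{k,i}$ in every coordinate. Theorem 2 gives
$$g(\lambda)\ge(1-t)\,\mathsf{REL}-2Km\,n^{K/2-1}.$$
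Combining this with $\mathsf{REL}\le n^{K/2}$ and (6) proves the second assertion. ∎
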